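# The cost of exact barrier-crossing decisions for the Brownian path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of deciding exactly whether a Brownian path on $[0,1]$ crosses a one-sided, time-dependent barrier. Cost is counted in calls to the barrier and in the layer operations of the $\varepsilon$-strong algorithm of Beskos, Peluchetti and Roberts. Suppose first that the extrema of the barrier over any interval are available. For every barrier that is bounded below and initially stays a fixed distance above the starting point, with no regularity assumed, a best-first version of that algorithm has an exponential cost tail with a universal rate. No exact sampler has a worst-case tail lighter than exponential. Suppose next that only point values of an $\alpha$-Hölder barrier, with known constant, are available. For $\alpha<1/2$ the best worst-case tail is then $k^{-\alpha/(1-2\alpha)+o(1)}$. Finite expected cost for all such barriers is attainable if and only if $\alpha>1/3$. The lower bounds hold for every procedure that returns a bit with the correct law, whether or not it simulates a path.

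## 1. Introduction

Whether a Brownian path $X$ crosses a curve $H$ is a basic question in the simulation of barrier options, killed diffusions and neuronal models. Beskos, Peluchetti and Roberts [3] showed how to enclose $X$ between convergent step functions that can be sampled exactly. In Section 7 of their paper, they proposed to settle a crossing by bisecting only those intervals on which the enclosure is inconclusive. They did not analyse the cost. The question is a real one, because for integral functionals their enclosures lead to an infinite expected cost [3, Section 6.2].

We determine how small the cost of a crossing decision can be. Let $N$ be the number of calls made to the barrier. As in [3], suppose first that a call returns the infimum and supremum of $H$ over an interval. We give a version of the $\varepsilon$-strong algorithm for which

$$\mathrm P[N\ge k]\le Ca^{-1}e^{-ck} \tag{1.1}$$

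whenever $H$ is bounded below and $H\ge a$ on $[0,a^2]$, where $a\in(0,1]$. The constants are absolute, and the number of layer operations obeys the same bound. The barrier need not be continuous anywhere. Conversely, every exact sampler has $\sup_H\mathrm P[N\ge k]\ge e^{-Ck}$, even over monotone $1/2$-Hölder barriers.

Regularity matters when a call returns only one value $H_t$. For $\alpha$-Hölder barriers with known constant and $\alpha<1/2$, the best possible tail is

$$\sup_H\mathrm P[N>k]=k^{-p_\alpha+o(1)},\qquad p_\alpha=\frac{\alpha}{1-2\alpha}. \tag{1.2}$$

The exponent equals $1$ at $\alpha=1/3$. We show that in this critical case every exact sampler has infinite expected cost on some barrier. The lower bounds assume only that the output has the right distribution. Rejection sampling, or a coupling step such as that contemplated in [3, Section 8], cannot avoid them.

The closest earlier work is that of Pollock, Johansen and Roberts [12], who use the layers of [3] to decide crossings of nonlinear barriers in finitely many steps. For smooth barriers there are exact methods based on a change of measure [2, 10], and approximations of the passage time in logarithmically many steps [9]. Finite expected work for a refinement scheme among spherical obstacles is proved in [4]. Hölder barriers are treated in [13] by a search with a small error probability. For a constant barrier, the related problem of approximating the maximum from path values is studied in [6, 8]. We know of no earlier cost bound that is uniform over barriers without regularity, and of no earlier lower bound covering all exact samplers of the crossing indicator.

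Section 2 fixes the setting. Section 3 proves the two estimates behind (1.1), the main one being a Hardy inequality for arbitrary barriers. Section 4 gives the algorithm and its cost. Section 5 contains the lower bounds on tails, Section 6 treats $\alpha=1/3$, and Section 7 concludes.

## 2. Barriers, layers and samplers

### 2.1. Barriers

Let $X$ be a standard Brownian motion on $[0,1]$. A *barrier* is a function $H:[0,1]\to(-\infty,\infty]$ that is bounded below and not identically $\infty$. Put

$$S(H)=\sup_{t\in[0,1]}(X_t-H_t),\qquad \pi(H)=\mathrm P[S(H)>0],\qquad H^\downarrow_I=\inf_{t\in I}H_t .$$

The variable $S=S(H)$ is a finite, convex, Lipschitz functional of $X$, so $H$ need not be measurable. For $a,\alpha\in(0,1]$ we use the classes

$$\mathcal B_a=\{H:\ H\ge a\text{ on }[0,a^2]\},\qquad \mathcal H_\alpha=\{H:\ 1\le H\le3,\ |H_t-H_s|\le|t-s|^\alpha\}.$$

Note that $\mathcal H_\alpha\subset\mathcal B_1\subset\mathcal B_a$, and that $\mathcal H_\alpha$ grows as $\alpha$ decreases. We write $\varphi,\Phi$ for the standard normal density and distribution function. Positive constants $c,C$ may change from line to line.

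We need the following anti-concentration bound, which is of a standard kind.

**Proposition 2.1.** *If $H\in\mathcal B_a$, then $\mathrm P[|S|\le\varepsilon]\le9\varepsilon/a$ for all $\varepsilon>0$.*

*Proof.* We may assume $\varepsilon<a/4$. Write $S=S'\vee S''$, for the suprema over $[0,a^2]$ and $[a^2,1]$. Since $S''$ is $X_{a^2}$ plus an independent variable, $\mathrm P[|S''|\le\varepsilon]\le\varepsilon/a$.

Gaussian measures are log-concave [5], so $F(y)=\mathrm P[S'\le y]$ is log-concave. Also $F(-a/2)\ge2\Phi(1/2)-1>e^{-1}$. Thus $\log F$ is concave and nondecreasing on $[-a/2,\infty)$, with values in $[-1,0]$. It is therefore $(4/a)$-Lipschitz on $[-a/4,\infty)$, and so is $F$. Hence $\mathrm P[|S'|\le\varepsilon]\le8\varepsilon/a$. ∎

### 2.2. Layers

A dyadic interval $I\subset[0,1]$ has *level* $n$ if $|I|=2^{-n}$. Let $m_I$ and $M_I$ be the minimum and maximum of $X$ on $I$. The intersection layer of $I$ consists of the values of $X$ at the ends of $I$, an interval containing $m_I$, and an interval containing $M_I$.

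Two operations can be simulated exactly [3, Sections 2 and 5], [12, Section 8]. A *bisection* produces layers for the two halves of $I$, lying within the outer bounds of the old layer. A *refinement* halves one of the two intervals of a layer. Both sample from the correct conditional laws, so we regard them as revealing information about one path $X$.

The layer of $[0,1]$ is initialised with intervals of width one. As in [3], each bisection is followed by refinements until the intervals attached to each new $I$ have width at most $\sqrt{|I|}$. The outer bounds then satisfy

$$m_I-\sqrt{|I|}\le L^\downarrow_I\le m_I,\qquad M_I\le U^\uparrow_I\le M_I+\sqrt{|I|}. \tag{2.1}$$

Each bisection or refinement counts as one operation.

### 2.3. Exact samplers

A *value call* at $t$ returns $H_t$. A *range call* on $[s,t]$, with $s\le t$, returns the infimum and supremum of $H$ there.

A *sampler* has a random seed. Its next call, its decision to stop and its output bit are measurable functions of the seed and the previous answers. It is *exact* on a class if, for each $H$ in that class, it stops a.s. and outputs $1$ with probability $\pi(H)$. Its number of calls is $N$. In the lower bounds, all other computation is free.

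## 3. Two estimates for the Brownian path

It is convenient to give every dyadic interval a left neighbour. We therefore take a Brownian motion $B$ on $[-1,1]$ with $B_{-1}=0$, and set $X_t=B_t-B_0$.

### 3.1. A Hardy inequality for arbitrary barriers

The function $\psi=\varphi/\Phi$ is positive and decreasing, and we set $\psi(\infty)=0$. For a barrier $G$ and $t\in[-1,1)$, define

$$b_G(t,x)=\sup_{r\in[0,1],\ r>t}\ \frac1{\sqrt{r-t}}\,\psi\Big(\frac{G_r-x}{\sqrt{r-t}}\Big).$$

This plays the role of an inverse distance from $(t,x)$ to the future of the barrier. The proof below uses the square root of a positive harmonic function, a classical device for Hardy inequalities (compare [1]). A monotonicity argument removes the need for any assumption on $G$.

**Proposition 3.1.** *For every barrier $G$,*

$$\mathrm E\Big[\exp\Big\{\frac18\int_{-1}^1b_G(t,B_t)^2\,dt\Big\};\ B\le G\text{ on }[0,1]\Big]\le1 .$$

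*Proof.* Suppose first that $G$ is finite only at $r_1<\dots<r_n$, and put $r_0=-1$. Let

$$v(t,x)=\mathrm P[B_{r_i}\le G_{r_i}\text{ for all }r_i>t\mid B_t=x],\qquad\beta=-\partial_x\log v .$$

On each strip $[r_{i-1},r_i)\times\mathbb R$, the function $v$ is positive and smooth, and solves $\partial_tv+\frac12\partial_x^2v=0$. Along the path, Itô's formula gives

$$d\sqrt v=-\tfrac12\beta\sqrt v\,dB-\tfrac18\beta^2\sqrt v\,dt.$$

Hence

$$Z_t=\sqrt{v(t,B_t)}\ \exp\Big\{\frac18\int_{-1}^t\beta(u,B_u)^2du\Big\}\ \mathbf 1\{B_{r_j}\le G_{r_j}\text{ for all }j\ge1\text{ with }r_j\le t\}$$

is a nonnegative local martingale on each $[r_{i-1},r_i)$. Here $0\cdot\infty=0$. On $\{B_{r_i}<G_{r_i}\}$ we have $v(t,B_t)\to v(r_i,B_{r_i})$ as $t\uparrow r_i$. Thus $Z_{r_i}\le\liminf_{t\uparrow r_i}Z_t$ a.s., and Fatou's lemma gives

$$\mathrm E Z_{r_n}\le\dots\le\mathrm EZ_{r_0}\le1 .$$

For $t\ge r_n$ we have $v=1$ and $b_G=0$. It remains to show that $\beta\ge b_G$.

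Fix $r=r_j>t$, and let $v_r(t,x)=\Phi((G_r-x)/\sqrt{r-t})$. The ratio $v/v_r$ is the probability of meeting all constraints after time $t$, given $B_t=x$ and $B_r\le G_r$. Under this conditioning, $B_r$ has a truncated normal law with monotone likelihood ratio in $x$, so it is stochastically increasing in $x$. The path on $[t,r]$ is the linear interpolation of its ends plus an independent bridge. After $r$, it is $B_r$ plus an independent Brownian motion.

The conditioned paths can therefore be coupled to increase with $x$, and $v/v_r$ is nonincreasing in $x$. Consequently,

$$\beta(t,x)\ge-\partial_x\log v_r(t,x)=\frac{1}{\sqrt{r-t}}\,\psi\Big(\frac{G_r-x}{\sqrt{r-t}}\Big).$$

Maximising over $j$ settles the finite case.

For general $G$, enumerate a countable dense subset of $\{(r,G_r):G_r<\infty\}$. Let $G^{(n)}$ agree with $G$ at the first $n$ of these points and equal $\infty$ elsewhere. Then $B\le G$ implies $B\le G^{(n)}$. Also $b_{G^{(n)}}\uparrow b_G$, because the expression under the supremum is continuous in the pair $(r,G_r)$ for $r>t$. Monotone convergence completes the proof. ∎

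### 3.2. Oscillations along a tree

For a dyadic interval $I=[s,s+\ell]$, put $\hat I=[s-\ell,s+\ell]$ and

$$\rho_I=\ell^{-1/2}\Big(\max_{\hat I}B-\min_{\hat I}B\Big).$$

A *tree* is a finite family of dyadic intervals that contains $[0,1]$ and the parent of each of its other members. An adaptive algorithm may favour intervals with large $\rho_I$. The next bound shows that such intervals cannot make up most of a tree. It is a union bound of the kind used for greedy lattice animals [7].

**Proposition 3.2.** *Let $\Omega_k$ be the event that $\sum_{I\in T}\rho_I\le25k$ for every tree $T$ with $k$ members. Then $\mathrm P[\Omega_k^c]\le e^{-k}$.*

*Proof.* Fix $T$ and let $\Sigma=\sum_{I\in T}\rho_I$. Since $\mathrm E\rho_I=4/\sqrt\pi$, we have $\mathrm E\Sigma\le3k$. Adding an absolutely continuous function $g$ to $B$ changes $\Sigma$ by at most

$$\int_{-1}^1|g'|\,\chi\le\|g'\|_2\|\chi\|_2,\qquad\text{where }\chi=\sum_{I\in T}|I|^{-1/2}\mathbf 1_{\hat I}.$$

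Almost every $t$ lies in $\hat I$ for at most two intervals $I$ of each level. So $\chi(t)$ is at most $2/(1-2^{-1/2})<7$ times its largest term. This gives $\chi^2\le49\sum_{I\in T}|I|^{-1}\mathbf 1_{\hat I}$ and $\|\chi\|_2^2\le98k$.

A Wiener functional that is $\sigma$-Lipschitz in Cameron–Martin directions exceeds its mean by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$ [5]. Hence $\mathrm P[\Sigma>25k]\le e^{-484k/196}$. There are at most $4^k$ trees with $k$ members, and $484/196>1+\log4$. ∎

## 4. Best-first simulation of a crossing

### 4.1. The algorithm

For each stored interval $I$, we require a number $\eta_I$ with

$$H^\downarrow_I\le\eta_I\le H^\downarrow_I+\sqrt{|I|}. \tag{4.1}$$

One range call supplies it. Define

$$S^\downarrow_I=L^\downarrow_I-\eta_I,\qquad S^\uparrow_I=U^\uparrow_I-\eta_I+\sqrt{|I|}.$$

Since $m_I-H_I^\downarrow\le\sup_I(X-H)\le M_I-H^\downarrow_I$, these two numbers enclose $\sup_I(X-H)$. Their difference does not involve the oscillation of $H$. Both equal $-\infty$ if $H\equiv\infty$ on $I$.

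Table 1 processes the intervals in the usual best-first order of branch and bound, which was applied to the Brownian maximum in [8].

**Table 1.** The best-first algorithm, with two alternative stopping rules.

| Step | Action |
|---|---|
| 1 | Obtain the layer of $[0,1]$ and $\eta_{[0,1]}$. Set $\mathcal P=\{[0,1]\}$. |
| 2 | Select the leftmost $I\in\mathcal P$ that maximises $S^\uparrow_I$. |
| 3 (*Enclose*) | If $S^\uparrow_I-S^\downarrow_I\le\varepsilon$, return $[S^\downarrow_I,S^\uparrow_I]$. |
| 3 (*Decide*) | If $S^\uparrow_I<0$, return $0$. If $S^\downarrow_I>0$, return $1$. |
| 4 | Bisect $I$, refine both halves and obtain $\eta$ for each. Replace $I$ by its halves in $\mathcal P$, and go to Step 2. |

The intervals in $\mathcal P$ always cover $[0,1]$. By (2.1) and (4.1), every selected interval therefore satisfies

$$S^\downarrow_I\le S\le S^\uparrow_I\le M_I-H^\downarrow_I+2\sqrt{|I|}, \tag{4.2}$$

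$$S^\uparrow_I-S^\downarrow_I\le M_I-m_I+3\sqrt{|I|}. \tag{4.3}$$

In particular, both outputs are correct. The order of selection does not depend on the stopping rule, and the first $k$ selected intervals form a tree $T_k$. Let $K_\varepsilon$ and $K$ be the numbers of bisections made by *Enclose* and *Decide*.

### 4.2. Cost for an arbitrary barrier

**Proposition 4.1.** *There are absolute constants $c,C>0$ such that, for every barrier, every choice of the $\eta_I$ satisfying (4.1), and all $\varepsilon\in(0,1]$ and $k\ge1$,*

$$\mathrm P[K_\varepsilon\ge k]\le C\varepsilon^{-1}e^{-ck}.$$

*Proof.* Adding a constant to $H$ and to all the $\eta_I$ does not change $K_\varepsilon$, so assume $\inf H=0$. Work on the event

$$\{K_\varepsilon\ge k\}\cap\Omega_k\cap\{\sup|B|\le k\}.$$

There $S+B_0=\sup_{[0,1]}(B-H)$ lies in $[-k,k]$. Take $y\in\varepsilon\mathbb Z$ with $S+B_0\le y<S+B_0+\varepsilon$. Then $B\le H+y$ on $[0,1]$, and $y$ belongs to a fixed set of at most $2k/\varepsilon+2$ numbers.

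Call $I\in T_k$ *calm* if $\rho_I\le50$. At least $k/2$ members of $T_k$ are calm. Let $I=[s,s+\ell]$ be one of them. The algorithm did not stop at $I$, so (4.3) gives $\varepsilon<53\sqrt\ell$. By (4.2), for $t$ in $I^-=[s-\ell,s-\ell/2]$,

$$H^\downarrow_I+y-B_t\le\max_IB-B_t+2\sqrt\ell+\varepsilon<105\sqrt\ell .$$

So some $r\in I$ has $H_r+y-B_t\le105\sqrt\ell$. As $\ell/2\le r-t\le2\ell$, we obtain

$$b_{H+y}(t,B_t)^2\ge\frac{\kappa}{2\ell}\quad\text{on }I^-,\qquad\text{where }\kappa=\psi(150)^2 .$$

A given $t$ lies in $I^-$ for at most one $I$ of each level. The sum of $|I|^{-1}$ over the calm intervals with $t\in I^-$ is therefore at most twice its largest term. It follows that

$$\int_{-1}^1b_{H+y}(t,B_t)^2dt\ge\frac\kappa4\sum_{I\text{ calm}}\frac{|I^-|}{|I|}\ge\frac{\kappa k}{16}.$$

Apply Proposition 3.1 and Markov's inequality to each possible value of $y$. Adding the probabilities of the two excluded events gives

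$$\mathrm P[K_\varepsilon\ge k]\le e^{-k}+2e^{-k^2/4}+(2k/\varepsilon+2)\,e^{-\kappa k/128},$$

which proves the claim. ∎

Thus the supremum of Brownian motion plus any deterministic function bounded above is enclosed to width $\varepsilon$ in $\mathcal O(1+\log(1/\varepsilon))$ expected bisections, uniformly in that function. A linear function gives the supremum in the example $F_c$ of [3]. For comparison, [8] obtains $\mathcal O(\log^2(1/\varepsilon))$ with no drift and with failure probability $\varepsilon$, using path values, which carry less information than layers.

**Proposition 4.2.** *There are absolute constants $c,C>0$ such that, under (4.1), for all $H\in\mathcal B_a$ and $k\ge1$,*

$$\mathrm P[K\ge k]\le Ca^{-1}e^{-ck}.$$

*In particular, Decide is exact on $\mathcal B_a$. A bound of the same form holds for the number of refinements and, when range calls are used, for $N$.*

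*Proof.* If $|S|>\varepsilon$, an enclosure of $S$ of width at most $\varepsilon$ excludes $0$, so $K\le K_\varepsilon$. Propositions 2.1 and 4.1 give

$$\mathrm P[K\ge k]\le9\varepsilon/a+C\varepsilon^{-1}e^{-ck}.$$

Take $\varepsilon=e^{-ck/2}$. With range calls, $N=2K+1$.

Bisecting $I$ creates four intervals for extrema, each of width at most $(\rho_I+2)\sqrt{|I|}$. Each needs at most $\lceil\log_2(\sqrt2(\rho_I+2))\rceil\le\rho_I+3$ refinements. On $\Omega_k$, the first $k$ bisections therefore cause at most $112k$ refinements. ∎

### 4.3. Cost with value calls

If $H\in\mathcal H_\alpha$ with $\alpha\ge1/2$, a single value of $H$ in $I$ satisfies (4.1), so the tail of $N$ remains exponential. For rougher barriers we use a grid. Recall that $p_\alpha=\alpha/(1-2\alpha)$.

**Proposition 4.3.** *Let $0<\alpha<1/2$. There is a sampler using value calls that is exact on $\mathcal H_\alpha$ and satisfies $\sup_{H\in\mathcal H_\alpha}\mathrm E[N^p]<\infty$ for every $0<p<p_\alpha$. Its layer operations obey Proposition 4.2.*

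*Proof.* Run *Decide*, taking for $\eta_I$ the minimum of $H$ on a grid in $I$ of mesh at most $|I|^{1/(2\alpha)}$. This satisfies (4.1) and needs at most $3|I|^{-1/(2p_\alpha)}$ calls. Let $\Delta$ be the largest level of a bisected interval, with $\Delta=0$ if there is none. Then

$$N\le3(2K+1)\,2^{(\Delta+1)/(2p_\alpha)} .$$

If $\Delta\ge n\ge1$, some $I$ of level $n$ was bisected, so both $0$ and $S$ lie in $[S_I^\downarrow,S_I^\uparrow]$. By (4.3), either $|S|\le(n+3)2^{-n/2}$ or some interval of level $n$ has $M_I-m_I>n2^{-n/2}$. Hence

$$\mathrm P[\Delta\ge n]\le9(n+3)2^{-n/2}+2^{n+1}e^{-n^2/8}.$$

So $2^{\Delta/2}$ has moments of every order below $1$, while $K$ has moments of all orders, uniformly in $H$. Hölder's inequality gives the result. ∎

## 5. Lower bounds for exact samplers

### 5.1. An inclusion–exclusion bound

If a path can cross each of several separate dents in a barrier, an exact sampler must sometimes inspect them all. This is a version of the fact that a decision tree of depth $k$ computes a polynomial of degree at most $k$ (see [11]).

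Let $H$ be a barrier, and let $g_1,\dots,g_m\ge0$ be bounded functions for which the sets $D_i=\{g_i>0\}$ are disjoint. Put $H^\xi=H-\sum_i\xi_ig_i$ for $\xi\in\{0,1\}^m$, and

$$A=\{S(H)\le0\}\cap\bigcap_{i=1}^m\{S(H-g_i)>0\}.$$

**Proposition 5.1.** *If a sampler using value calls is exact for all the $H^\xi$, then*

$$\mathrm P[A]\le\sum_{\xi\in\{0,1\}^m}\mathrm P[\text{the run on }H^\xi\text{ makes a call in every }D_i].$$

*Proof.* Since the $D_i$ are disjoint,

$$\mathbf 1\{S(H^\xi)\le0\}=\mathbf 1\{S(H)\le0\}\prod_{i}\big(1-\xi_i\mathbf 1\{S(H-g_i)>0\}\big).$$

Write $|\xi|=\sum_i\xi_i$. Summing with signs $(-1)^{|\xi|}$ and taking expectations gives

$$\mathrm P[A]=-\sum_\xi(-1)^{|\xi|}\pi(H^\xi).$$

Now fix a seed for which all $2^m$ runs stop. If the run on $H^\xi$ misses some $D_i$, flip $\xi_i$ for the least such $i$. The run is unchanged, so this operation pairs indices of opposite parity and equal output. These pairs cancel in the signed sum of the outputs. Each remaining index contributes at most $1$ in absolute value. Averaging over the seed proves the claim. ∎

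### 5.2. The exponential tail cannot be improved

**Proposition 5.2.** *There is an absolute constant $C$ with the following property. If a sampler using range calls is exact on the nonincreasing members of $\mathcal H_{1/2}$, then for each $k\ge1$ one of these barriers has $\mathrm P[N\ge k]\ge e^{-Ck}$.*

*Proof.* Take $H_t=1+\frac12\sqrt{1-t}$, $t_i=1-4^{-i}$ and $m=2k$. Let $H-g_i$ be obtained from $H$ by replacing its arc over $[t_{i-1},t_i]$ with the chord. By strict concavity, $g_i\ge0$ and $D_i=(t_{i-1},t_i)$. Each $H^\xi$ is nonincreasing, with slope at most $1/(2\sqrt{1-t})$ in absolute value. Hence $H^\xi\in\mathcal H_{1/2}$.

Let $A_i$ be the event that, on $[t_{i-1},t_i]$, the path stays strictly below $H$, exceeds the chord somewhere, and ends in $(1-2^{-i},1)$. Given $X_{t_{i-1}}=1-2^{-(i-1)}z$ with $z\in[0,1]$, its probability $q(z)$ does not depend on $i$, by Brownian scaling. The conditions define a nonempty open set of paths. Thus $q$ is positive and lower semicontinuous, and $q_0=\min_{[0,1]}q>0$. The starting value $X_0=0$ corresponds to $z=1$.

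From any $X_{t_m}\le1$, the path stays below $H$ on $[t_m,1]$ with probability at least

$$q_1=\mathrm P\big[X_t<\tfrac12\sqrt{1-t}\text{ for all }t\in[0,1]\big]>0 .$$

The Markov property gives $\mathrm P[A]\ge q_1q_0^m$.

On a monotone barrier, a range call can be replaced by two value calls. Visiting all $2k$ sets $D_i$ then takes at least $k$ range calls. Proposition 5.1 gives $\mathrm P[N\ge k]\ge q_1(q_0/2)^{2k}$ for some $H^\xi$. ∎

### 5.3. The polynomial tail cannot be improved

We first define the perturbations. Given a height $\delta$, set $w=2\delta^{1/\alpha}$ and divide the line into *cells* $[iw,(i+1)w]$. For an integer $n\ge1$ and a residue $j$ modulo $n$, the *comb* $g_{\delta,n,j}$ is a symmetric tent of height $\delta$ on each cell with $i\equiv j\pmod n$. It is zero elsewhere, and we restrict it to $[0,1]$.

Every closed subinterval of length $nw$ contains the tip of a tent. A given point lies in $\{g_{\delta,n,j}>0\}$ for at most one $j$. Any sum $g$ of such tents on distinct cells satisfies

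$$|g(t)-g(s)|\le\min\{\delta,\ \delta^{1-1/\alpha}|t-s|\}\le|t-s|^\alpha. \tag{5.1}$$

**Proposition 5.3.** *Let $0<\alpha<1/2$. There are $C_\alpha$ and $k_\alpha$ such that every sampler using value calls that is exact on $\mathcal H_\alpha$ satisfies*

$$\sup_{H\in\mathcal H_\alpha}\mathrm P[N>k]\ge k^{-p_\alpha}e^{-C_\alpha\sqrt{\log k}}\qquad\text{for all }k\ge k_\alpha .$$

*Proof.* Write $p=p_\alpha$, and set

$$m=\lceil\sqrt{\log k}\,\rceil,\qquad n=\lceil4ek\,e^{(p+1)m}\rceil,\qquad\delta=(2n)^{-p}.$$

Then $nw=\delta^2$, and $\delta\le1/2$ for large $k$. Take $H\equiv2$ and $g_i=g_{\delta,n,j_i}$, where $j_1,\dots,j_m$ are distinct residues chosen uniformly at random. By (5.1), every $H^\xi$ lies in $\mathcal H_\alpha$.

Suppose the path first reaches $2-\delta/2$ before time $1/2$, remains within $\delta/4$ of that level for the next $\delta^2$ units of time, and then stays below $2$. It passes over a tip of every comb during the second stage, so $A$ occurs. The first two stages have probabilities bounded below. The last has conditional probability at least $2\Phi(\delta/4)-1$. Hence $\mathrm P[A]\ge c_0\delta$ for an absolute $c_0>0$, whatever the residues.

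Fix $\xi$ and the seed. Say that a call is a *discovery* if it is the first to land in one of the $D_i$. Condition on the earlier calls and on which $D_i$, if any, contained each of them. This determines the next call. Each undiscovered $j_i$ is uniform on the residues not yet probed, and during the first $k$ calls there are at least $n-k\ge n/2$ of these. Each such call is thus a discovery with conditional probability at most $2m/n$. The probability of $m$ discoveries in the first $k$ calls is at most

$$\binom km(2m/n)^m\le(2ek/n)^m.$$

Averaging Proposition 5.1 over the residues yields

$$c_0\delta\le2^m\sup_{H\in\mathcal H_\alpha}\mathrm P[N>k]+(4ek/n)^m .$$

The last term is at most $e^{-(p+1)m^2}\le k^{-p-1}$, whereas $\delta\ge k^{-p}e^{-Cm}$ with $C$ depending only on $\alpha$. For large $k$, the supremum is therefore at least $c_0\delta2^{-m-1}$. ∎

Together with Proposition 4.3 and Markov's inequality, this proves (1.2).

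## 6. The critical exponent $1/3$

Section 4.3 gives a bounded expected cost when $\alpha>1/3$. The tail estimate (1.2) does not settle $\alpha=1/3$, and we use a different construction. We build a barrier to which the path comes closest inside very sparse random sets. Exactness forces the expected number of calls in each of these sets to stay bounded away from zero, although the chance of finding the set tends to zero.

**Proposition 6.1.** *Let $0<\alpha\le1/3$. For every sampler using value calls that is exact on $\mathcal H_\alpha$, there is a barrier $H\in\mathcal H_{1/3}\subset\mathcal H_\alpha$ with $\mathrm E[N]=\infty$.*

*Proof.* We may take $\alpha=1/3$. A comb of height $\delta$ then has cells of width $2\delta^3$ and slope at most $\delta^{-2}$.

*Step 1: a random barrier.* For $i\ge1$, let $\nu_i=10^i$ and $\delta_i=2^{-\nu_i}$. Let $J_i$ be uniform modulo $2^i$, and let $V$ be uniform on $[2,3]$. These variables are independent of one another, of $B$ and of the seed. Set $\theta=(V,J_1,J_2,\dots)$ and

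$$g_i=g_{\delta_i,2^i,J_i},\qquad D_i=\{g_i>0\},\qquad f=\frac16\sum_{i\ge1}g_i,\qquad H=V-f .$$

Then $0\le f\le10^{-3}$. With $x_i=\delta_i|t-s|^{-1/3}$, inequality (5.1) gives

$$|f(t)-f(s)|\le\frac16|t-s|^{1/3}\sum_i\min\{x_i,x_i^{-2}\}\le\frac12|t-s|^{1/3}. \tag{6.1}$$

So $H\in\mathcal H_{1/3}$, and likewise $H+g_i/6\in\mathcal H_{1/3}$.

Let $N_i$ be the number of calls that the run on $H$ makes in $D_i$. Up to and including its first call in $D_i$, this run makes the same calls as the run on $H+g_i/6$. The latter is independent of $J_i$. Thus $\mathrm P[N_i>0]\le\mathrm P[N>k]+k2^{-i}$ for every $k$, and

$$\mathrm P[N_i>0]\to0 . \tag{6.2}$$

*Step 2: the closest approach.* Let $t^*$ be the least maximiser of $X+f$. We claim that, almost surely,

$$g_i(t^*)\ge\delta_i/2\quad\text{for all large }i. \tag{6.3}$$

There is a tip of $g_i$ in $[0,1]$ within distance $2^{i+1}\delta_i^3$ of $t^*$. Over this distance $X$ varies by $o(\delta_i)$, since it is a.s. $2/5$-Hölder. So does $\sum_{j<i}g_j$, whose slope is at most $2\delta_{i-1}^{-2}=2\delta_i^{-1/5}$. Also $\sum_{j>i}g_j\le2\delta_i^{10}$. Comparing $X+f$ at the tip and at $t^*$ gives $g_i(t^*)\ge\delta_i-o(\delta_i)$, which proves (6.3).

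Now fix a large $i$. Choose an independent level $\Lambda$, uniform on $\{4\nu_i,\dots,8\nu_i-1\}$, and put $\ell=2^{-\Lambda}$. Then $\delta_i^4<\sqrt\ell\le\delta_i^2$. Take a nested chain of dyadic intervals containing $t^*$, with levels $0,\dots,8\nu_i-1$, and let $I^*$ be its member of level $\Lambda$. The oscillation of $f$ on $I^*$ is at most

$$\tfrac16\big(2\delta_i^{-2}\ell+2\delta_i^{10}\big)\le\sqrt\ell. \tag{6.4}$$

The chain is a tree. On $\Omega_{8\nu_i}$, at most $2\nu_i$ of its members have $\rho_I>100$, so $\rho_{I^*}\le100$ for at least half of the values of $\Lambda$. Consider the event

$$E_i=\{g_i(t^*)\ge\delta_i/2,\ \ \rho_{I^*}\le100,\ \ 2\le\max X\le5/2\}.$$

It does not involve $V$. By (6.3) and Proposition 3.2, $\mathrm P[E_i]\ge2c_1$ for all large $i$, where $c_1=\frac16\mathrm P[2\le\max X\le5/2]>0$.

*Step 3: a perturbation inside $D_i$.* Set

$$\tilde\delta=204\sqrt\ell,\qquad\tilde n=\lfloor\ell/(2\tilde\delta^3)\rfloor.$$

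For large $i$ we have $\tilde n\ge c_2\ell^{-1/2}$, with $c_2>0$ absolute. Given all previous variables, choose $\tilde J$ uniformly modulo $\tilde n$. Obtain $\tilde g$ from the comb $g_{\tilde\delta,\tilde n,\tilde J}$ by keeping only those tents whose cells, intersected with $[0,1]$, lie in $D_i$. Put $\tilde H=H-\tilde g/2$. By (5.1) and (6.1), $\tilde H\in\mathcal H_{1/3}$ for large $i$.

The interval $I^*$ contains a tip of the full comb. The cell of this tip lies within distance $2\ell<\delta_i^3/2$ of $t^*$. On $E_i$, all points of $[0,1]$ that close to $t^*$ belong to $D_i$, so the tent is kept. Evaluating $X-\tilde H$ at its tip and using (6.4), we find that on $E_i$,

$$S(\tilde H)\ge S(H)-100\sqrt\ell-\sqrt\ell+102\sqrt\ell=S(H)+\sqrt\ell .$$

Let $F_i=\{-\sqrt\ell<S(H)\le0\}$. On $E_i\cap F_i$ we then have $S(H)\le0<S(\tilde H)$.

Now $S(H)=\max(X+f)-V$, and $\max(X+f)\in[2,2.501]$ on $E_i$. Integrating over $V$ gives, for large $i$,

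$$\mathrm E[\ell^{-1/2};E_i\cap F_i]=\mathrm P[E_i]\ge2c_1. \tag{6.5}$$

*Step 4: the contradiction.* Suppose that the expected number of calls is finite for every barrier in $\mathcal H_{1/3}$. Choose $R$ so large that $\mathcal G=\{\mathrm E[N\mid\theta]\le R\}$ satisfies $\mathrm P[\mathcal G^c]\le c_1/9$. Define

$$\Gamma_i=\mathrm E\big[\ell^{-1/2}\big(\pi(\tilde H)-\pi(H)\big);\mathcal G\big].$$

Since $\tilde H\le H$, the difference $\pi(\tilde H)-\pi(H)$ is the conditional probability of $\{S(H)\le0<S(\tilde H)\}$ given $(\theta,\Lambda,\tilde J)$. Proposition 2.1 gives $\mathrm P[F_i\mid\theta,\Lambda]\le9\sqrt\ell$. With (6.5), this yields

$$\Gamma_i\ge2c_1-9\,\mathrm P[\mathcal G^c]\ge c_1\quad\text{for all large }i. \tag{6.6}$$

On the other hand, run the sampler on $H$ and on $\tilde H$ with the same seed. The outputs agree unless the run on $H$ calls a point where $\tilde g>0$. Given $\theta$, $\Lambda$ and the seed, this has probability at most $N_i/\tilde n$. By exactness,

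$$\Gamma_i\le c_2^{-1}\,\mathrm E[N_i;\mathcal G]\le c_2^{-1}\,\mathrm E\big[N\mathbf 1_{\mathcal G};\,N_i>0\big].$$

The variable $N\mathbf 1_{\mathcal G}$ is integrable and does not depend on $i$. By (6.2), the right side tends to zero, contradicting (6.6). ∎

## 7. Conclusions

For one-sided barrier decisions, the layers of [3] attain the best possible order of worst-case cost. With range calls the tail is exponential throughout $\mathcal B_a$, and another exact method could improve only the constants. With value calls on $\mathcal H_\alpha$, $\alpha<1/2$, the same algorithm attains the optimal tail exponent $\alpha/(1-2\alpha)$. Its expected cost is finite for $\alpha>1/3$, and for $\alpha\le1/3$ no exact sampler has finite expected cost on the whole class.

Three matters remain open here. The exponential rate produced by our proof is extremely small, and we have not identified the best rate. Our upper bounds count layer operations and calls, and do not bound the arithmetic inside the rejection samplers that implement a bisection. Finally, we have settled the moment of order exactly $p_\alpha$ only for $\alpha=1/3$.

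## References

[1] Ancona, A. (1986). On strong barriers and an inequality of Hardy for domains in $\mathbb R^n$. *J. London Math. Soc.* **34** 274–290.

[2] Beskos, A., Papaspiliopoulos, O. and Roberts, G.O. (2008). A factorisation of diffusion measure and finite sample path constructions. *Methodol. Comput. Appl. Probab.* **10** 85–104.

[3] Beskos, A., Peluchetti, S. and Roberts, G. (2012). $\varepsilon$-Strong simulation of the Brownian path. *Bernoulli* **18** 1223–1248.

[4] Blanchet, J., Dupuis, P. and Liu, H. (2026). Efficient importance sampling of Brownian motion avoiding Poissonian obstacles for long time. arXiv:2610.41234.

[5] Bogachev, V.I. (1998). *Gaussian Measures*. Providence, RI: Amer. Math. Soc.

[6] Calvin, J.M., Hefter, M. and Herzwurm, A. (2017). Adaptive approximation of the minimum of Brownian motion. *J. Complexity* **39** 17–37.

[7] Cox, J.T., Gandolfi, A., Griffin, P.S. and Kesten, H. (1993). Greedy lattice animals I: Upper bounds. *Ann. Appl. Probab.* **3** 1151–1169.

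[8] Grill, J.-B., Valko, M. and Munos, R. (2018). Optimistic optimization of a Brownian. In *Advances in Neural Information Processing Systems* **31**. arXiv:1901.04884.

[9] Herrmann, S. and Tanré, E. (2016). The first-passage time of the Brownian motion to a curved boundary: An algorithmic approach. *SIAM J. Sci. Comput.* **38** A196–A215.

[10] Mousavi, M. and Glynn, P.W. (2013). Exact simulation of non-stationary reflected Brownian motion. arXiv:1312.6456.

[11] Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313.

[12] Pollock, M., Johansen, A.M. and Roberts, G.O. (2016). On the exact and $\varepsilon$-strong simulation of (jump) diffusions. *Bernoulli* **22** 794–856.

[13] Taillefumier, T. and Magnasco, M.O. (2010). A fast algorithm for the first-passage times of Gauss–Markov processes with Hölder continuous boundaries. *J. Stat. Phys.* **140** 1130–1156.
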